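# Beyond Frozen Kernels and Aligned Initializations: A Mean-Field Analysis of Stepwise Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding methods are observed to learn their embeddings one dimension at a time. The existing explanation, due to Simon et al., assumes a frozen kernel and is rigorous only for specially aligned initial weights. We prove stepwise learning for nonlinear two-layer networks trained on their Barlow Twins loss in the mean-field (MF) regime, with both layers started from i.i.d. weights of order one. As the width $N$ grows, the trajectory approaches a deterministic chain of transitions, uniformly in time and up to an orthogonal map. Each transition adds one dimension. The transitions are of order $\log N$ apart, and we determine their times up to $o(1)$.

The theorem requires finitely many nondegeneracy conditions. We verify them on an initial interval of feature-learning strengths, and for all but a discrete set of strengths up to the first eigenvalue collision along the chain. The frozen-kernel case proves the conjecture of Simon et al. on generic initializations.

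## 1 Introduction

Self-supervised learning (SSL) extracts representations from unlabeled data by asking that two views of the same input receive similar embeddings. Spectral methods achieve this by solving an eigenvalue problem. Neural methods such as Barlow Twins [Zbo+21] and spectral contrastive learning [Hao+21] instead train a wide network with a low-dimensional output. Their objectives are nonconvex in the embedding and can have many inequivalent minimizers, so the representation depends on the training path.

Simon et al. [Sim+23] found a regular pattern in this path. For ResNets trained with several SSL losses, the loss falls in separate steps, and each step raises the rank of the embedding by one. They explained the pattern in a linearized model, which leaves the following question open:

<p align="center"><i>Does a network that learns its features still learn its embedding one dimension at a time?</i></p>

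**Theoretical analysis of stepwise learning.** Previous analyses work in one of three settings.

*i) Frozen kernels.* The dynamics of a linearized Barlow Twins model are solved in [Sim+23] when the initial weights are aligned with the eigenvectors of the problem. For generic small initializations the authors give an informal derivation and conjecture that it can be made rigorous [Sim+23, Section 4.3]. Freezing the kernel is justified in the neural tangent scaling [FAG24], where features do not move.

*ii) Linear networks.* Incremental learning is well understood for several linear models [SMG14, Jin+23, PF23]. The greedy description that we adapt, in which training leaves each saddle along its fastest direction, is due to Li, Luo and Lyu [LLL21].

*iii) Nonlinear networks with special data or a single saddle.* In supervised learning, passages between saddles have been analyzed for orthogonal or Gaussian inputs [BPF22, ABM23]. Other results describe the first escape from a small initialization [BSJ25, RD26]. For nonconvex MF objectives, [KS24] studies saddle avoidance and [YKS25] obtains escape rates by adding perturbations. Neither identifies the sequence of saddles visited.

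To our knowledge, no previous result follows a nonlinear feature-learning SSL model through all of its steps.

**Our contribution.** For two-layer networks with a fixed embedding dimension $b$:

1. we construct a chain of $b$ MF trajectories;
2. we prove that, under nondegeneracy conditions, finite networks follow it for all time, and we compute the step times;
3. we verify these conditions in the range stated in the abstract;
4. we prove the conjecture of [Sim+23].

**Technical novelty.** We start from an idea in the analysis of bottleneck autoencoders by Das, Bilas, Esser and Mukherjee [Das+26]. When neurons interact through a low-dimensional latent variable, their empirical measure needs to be controlled only on the test functions that the dynamics evaluate. In [Das+26] this gives a finite-horizon error of order $e^{CT^2}/\sqrt N$.

A finite horizon reveals nothing in our problem. The MF limit starts at an equilibrium, and learning is triggered by fluctuations of size $N^{-1/2}$. We therefore index the test functions by *paths of the latent gradient*. The resulting error depends on the length of such a path and not on its duration, so long plateaus cost nothing (Lemma 1).

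The second difficulty is that the unlearned directions have different, polynomially small sizes. An arbitrary small change in the kernel could couple them to a learned direction and erase this hierarchy. To exclude this, we compare the network with its own mirror image in an unlearned direction. The difference solves a linear equation with small *relative* error, which we follow through every earlier transition (Lemma 4). This matching argument is in the tradition of Lin's method for heteroclinic chains [Lin90].

Section 2 summarizes the results, Section 3 defines the model, and Section 4 states the theorems. Complete proofs are in the appendix.

## 2 Main Results

Let $F(t)\in\mathbb R^{n\times b}$ contain the embeddings of the $n$ training views. A parameter $\rho$, fixed as $N\to\infty$, measures the strength of feature learning. The usual MF scaling is $\rho=1$, and $\rho=0$ freezes the kernel.

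<u>Result 1a: A deterministic limit.</u> There are matrices $F_0=0,F_1,\dots,F_b$ of ranks $0,1,\dots,b$, joined by curves $\bar F_1,\dots,\bar F_b$. For *regular* $\rho$, up to an orthogonal map of $\mathbb R^b$,
$$
\sup_{t\ge0}\Big|F(t)-\sum_{j=1}^b\big(\bar F_j(t-T_j)-F_{j-1}\big)\Big|\longrightarrow0 .
$$
Thus independent runs learn the same representation, although random fluctuations initiate the learning.

<u>Result 1b: The step times.</u> While the embedding has rank $k$, the direction that will be learned $j$-th grows at a rate $\lambda_{k,j}$ set by the features learned so far. With $T_0=0$,
$$
\sum_{k<j}\lambda_{k,j}(T_{k+1}-T_k)=\tfrac12\log N+O_{\mathbb P}(1).
$$
Theorem 1 also identifies the bounded term.

<u>Result 2: Regularity.</u> All sufficiently small $\rho$ are regular. Up to the first collision of growth rates, irregular values are isolated (Theorem 2). The case $\rho=0$ yields the conjecture of [Sim+23] (Theorem 3).

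## 3 Barlow Twins in the Mean Field Limit

Let $x_1,\dots,x_n\in\mathbb R^d$ be the views and let $\Gamma\in\mathbb R^{n\times n}$ be symmetric. For $n/2$ positive pairs, $\Gamma=\frac1n\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Up to a constant factor, the simplified Barlow Twins loss of [Sim+23] is
$$
L(F)=\tfrac14|\Sigma-I_b|^2,\qquad \Sigma=F^\top\Gamma F .
$$
Its negative gradient is
$$
G(F)=\Gamma F(I-\Sigma)=S(F)F,\qquad S(F)=\Gamma-\Gamma FF^\top\Gamma .
$$

A particle is $z=(a,w)\in\mathbb R^b\times\mathbb R^d$. Put $\phi(w)=(\sigma(\langle w,x_i\rangle))_{i\le n}$. The network output is
$$
F=\frac1{\rho N}\sum_{i=1}^N\phi(w_i)a_i^\top .
$$
The particles start i.i.d. from a law $\mu$, with initial empirical measure $\mu^N$. They follow gradient flow with learning rate $\rho^2N$. This gives $\dot z_i=\rho\,g(z_i)G$ and $\dot F=\frac1N\sum_i\kappa(z_i)G$, where
$$
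g(z)G=\big(G^\top\phi(w),\,D\phi(w)^\top Ga\big),\qquad
\kappa(z)G=\phi\phi^\top G+D\phi D\phi^\top Gaa^\top .
$$

To place all widths in one space, let $\theta(z)$ be the displacement of a particle started at $z\in\operatorname{supp}\mu$ and driven by $G$. The state $X=(F,\theta)$ belongs to the Banach space
$$
\mathcal B=\mathbb R^{n\times b}\times C_{\mathrm b}(\operatorname{supp}\mu;\mathbb R^{b+d}).
$$
The MF equation is
$$
\dot X=V(X):=\big(\mathcal K(\theta)G,\ \rho\,g(\mathrm{id}+\theta)G\big),\qquad
\mathcal K(\theta)=\int\kappa(z+\theta(z))\,d\mu(z). \tag{1}
$$
It also makes sense at $\rho=0$. The finite network solves the same equation with $\mu^N$ in place of $\mu$ in $\mathcal K$.

## 4 Mean Field Steps

**Assumption 1.** The activation $\sigma$ extends to a bounded holomorphic function on a strip around $\mathbb R$. The coordinates of $\phi$ are linearly independent functions.

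**Assumption 2.** Under $\mu$, the weights $a$ and $w$ are independent and $w$ has full support. The vector $a$ is bounded, is not almost surely zero, and has an $O(b)$-invariant law.

**Assumption 3.** The $b$ largest eigenvalues of $K_0\Gamma$ are positive and simple, where $K_0=\mathbb E_\mu[\phi\phi^\top+\langle a,e_b\rangle^2D\phi D\phi^\top]$.

**Remark 1.** Assumption 1 holds for $\tanh$ if the views are nonzero and distinct up to sign [Sus92]. Assumption 2 allows Gaussian $w$ and $a$ uniform on a sphere. Assumption 3 is the spectral hypothesis of [Sim+23], applied to the initial tangent kernel.

We construct the *greedy path* from $X_0=(0,0)$. Given an equilibrium $X_k=(F_k,\theta_k)$ with $k<b$, put $S_k=S(F_k)$. Define $K_k$ as $K_0$, with $\mu$ replaced by $(\mathrm{id}+\theta_k)_\#\mu$. Let
$$
\lambda_{k,k+1}\ge\dots\ge\lambda_{k,b}
$$
be the $b-k$ largest eigenvalues of $K_kS_k$. Their right and left eigenvectors are $\xi_{k,j}$ and $\pi_{k,j}=K_k^{-1}\xi_{k,j}$, normalized by $\pi_{k,j}^\top\xi_{k,j}=1$.

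**Proposition 1 (The greedy path).** *Let $\rho\ge0$ and suppose the construction has reached $X_k$, $k<b$. Then $K_k\succ0$ and $\lambda_{k,b}>0$. If $\lambda=\lambda_{k,k+1}$ is simple, (1) has a unique solution $\bar X_{k+1}$ such that, as $t\to-\infty$,*
$$
\bar X_{k+1}(t)=X_k+O(e^{\lambda t}),\qquad
\bar F_{k+1}(t)=F_k+e^{\lambda t}\xi_{k,k+1}e_{k+1}^\top+O(e^{2\lambda t}).
$$
*As $t\to\infty$, it converges exponentially to an equilibrium $X_{k+1}$ with $\Sigma=\operatorname{diag}(I_{k+1},0)$. The last $b-k-1$ columns of $\bar F_{k+1}$ vanish.*

We call $\rho$ *gapped* if all $\lambda_{k,j}$, $0\le k<j\le b$, are simple.

During transition $k$, the unlearned directions follow the linearization of (1) along $\bar X_k$. This linear equation sends the incoming modes $k+1,\dots,j$ to the outgoing modes with the same indices. Let $D_{k,j}$ be the determinant of that map, defined precisely in (5), and put $D_{k,k}=1$. We call a gapped $\rho$ *regular* if $D_{k,j}\ne0$ for $1\le k<j\le b$, and set
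$$
q_j=\prod_{k=1}^{j-1}\frac{D_{k,j}}{D_{k,j-1}} .
$$
All these objects are deterministic and independent of $N$.

Given $F(0)=\varepsilon\Xi$, let $r_j$ be the distance from $\Xi^\top\pi_{0,j}$ to the span of $\Xi^\top\pi_{0,1},\dots,\Xi^\top\pi_{0,j-1}$. Define $T_0=0$ and $T_1,\dots,T_b$ by
$$
\sum_{k<j}\lambda_{k,j}(T_{k+1}-T_k)=-\log(\varepsilon|q_j|r_j),\qquad j=1,\dots,b. \tag{2}
$$

**Theorem 1 (Stepwise learning with moving features).** *Suppose Assumptions 1–3 hold, $\rho>0$ is regular, and $\varepsilon=N^{-1/2}$. Then*
$$
\inf_{Q\in O(b)}\ \sup_{t\ge0}\Big|F(t)Q^\top-\sum_{j=1}^b\big(\bar F_j(t-T_j)-F_{j-1}\big)\Big|\longrightarrow0
\quad\text{in probability.}
$$
*The variables $r_j$ converge jointly in law to independent positive multiples of $\chi_{b-j+1}$ variables. Moreover, $T_j=\tau_j\log N+O_{\mathbb P}(1)$ for deterministic $0<\tau_1<\dots<\tau_b$.*

*In particular, for $\tau\notin\{\tau_1,\dots,\tau_b\}$, the $j$-th largest eigenvalue of $\Sigma(\tau\log N)$ converges in probability to $\mathbf 1_{\{\tau>\tau_j\}}$.*

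**Proof sketch.** Localized concentration turns the finite network into (1) with an error $O_{\mathbb P}(N^{-1/2})|G|$. Suppose it has followed $k$ transitions. The reflection argument gives the size of the fastest unlearned direction up to a factor $1+o(1)$, while a gradient inequality keeps the rest of the state near $X_k$. This locates the next transition with polynomial accuracy and closes the induction. See Appendix D.

**Theorem 2 (Regular feature-learning strengths).** *Under Assumptions 1–3, let $\bar\rho$ be the infimum of the values $\rho\ge0$ that are not gapped, with $\inf\emptyset=\infty$. Then $\bar\rho>0$, the value $0$ is regular, and every compact subset of $[0,\bar\rho)$ contains only finitely many irregular values. In particular, Theorem 1 holds for every $\rho$ in an interval $(0,\rho_0)$ independent of $N$.*

**Proof sketch.** The determinants are analytic on $[0,\bar\rho)$ and equal $1$ at $\rho=0$. See Appendix E.

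**Remark 2.** The first step needs no determinant condition. For *every* $\rho>0$, the first induction step shows that, with probability tending to one, the network follows $\bar F_1$ while its other $b-1$ singular values stay below $N^{-c}$ until time $T_1+c\log N$.

Finally, we obtain the statement conjectured in [Sim+23], uniformly in time.

**Theorem 3 (Frozen kernel).** *Let $\tilde\Gamma$ be symmetric, with its $b$ largest eigenvalues $\gamma_1>\dots>\gamma_b$ positive and simple, and with corresponding unit eigenvectors $u_j$. Suppose $\Xi^\top u_1,\dots,\Xi^\top u_b$ are independent. Let $v_j$ and $r_j$ be their Gram–Schmidt unit vectors and lengths. Let $U$ and $U^*$ solve*
$$
\dot U=\tilde\Gamma U(I-U^\top\tilde\Gamma U)
$$
*from $\varepsilon\Xi$ and $\varepsilon\sum_jr_ju_jv_j^\top$, respectively. Then $\sup_{t\ge0}|U(t)-U^*(t)|\to0$ as $\varepsilon\to0$.*

## 5 Discussion and Future Work

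Stepwise SSL needs neither a frozen kernel nor small initial weights. Large width supplies a small initial embedding, and symmetry preserves the separation between directions while the features move. The feature updates determine the later growth rates and the minimizer that is reached.

Beyond $\bar\rho$, the statement about steps after the first remains conditional on regularity. Repeated eigenvalues have codimension two among real symmetric matrices, which suggests that $\bar\rho=\infty$ for generic data. We have not proved this. Our constants also depend on the data and on $b$. Natural next problems are (i) stochastic gradients and growing sample sizes, and (ii) a wide trainable decoder, as in [Das+26].

## A Notation

Matrices carry the Frobenius norm, and $|(F,\theta)|=|F|+\|\theta\|_\infty$. Positive constants $c,C$ may change between lines and do not depend on $N$ or $\varepsilon$.

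By Assumptions 1 and 2, $V$ and its derivatives are bounded on bounded sets. Also, $V$ extends holomorphically in $(\rho,X)$ near every real point.

The group $O(b)$ acts by
$$
Q(a,w)=(Qa,w),\qquad Q(F,\theta)=(FQ^\top,\ Q\circ\theta\circ Q^{-1}).
$$
This action is linear and isometric. Substitution in (1) gives $V(QX)=QV(X)$.

Let $\mathcal V_k=\operatorname{span}(e_{k+1},\dots,e_b)$, with orthogonal projection $\Pi_k$. The subgroup $O_k\subset O(b)$ fixes $e_1,\dots,e_k$. Let $J$ be the reflection that negates $e_b$, and put $\mathcal E=\{Y\in\mathcal B:JY=-Y\}$. The matrix component of $Y\in\mathcal E$ has the form $ye_b^\top$, and we write $\pi Y=\pi^\top y$.

## B Preliminaries

For a 1-Lipschitz path $H:[0,\ell]\to\mathbb R^{n\times b}$ with $H(0)=0$, solve $dz_s=\rho g(z_s)\,dH_s$ from $z$, and put $\theta^H(z)=z_\ell-z$. Let $\Theta_\ell$ be the set of these displacement fields. Parametrizing by arclength shows that $\theta(t)\in\Theta_\ell$ as long as $\int_0^t|G|\le\ell$.

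**Lemma 1 (Concentration along latent paths).** *For every fixed $\ell$,*
$$
d_\ell:=\sup_{\theta\in\Theta_\ell}\Big\|\int\kappa(z+\theta(z))\,d(\mu^N-\mu)\Big\|
\quad\text{satisfies}\quad \mathbb E\,d_\ell\le CN^{-1/2}.
$$
*Also, for bounded $F$ and $\theta\in\Theta_\ell$,*
$$
|Q(F,\theta)-(F,\theta)|\le C|Q-I|. \tag{3}
$$

*Proof.* Since $\phi$ is bounded, $a$ stays bounded along all these paths. On the resulting region, $g$, $\kappa$ and their derivatives are bounded. For two paths, integration by parts gives
$$
z_s-\tilde z_s=\rho\int_0^s\big(g(z_r)-g(\tilde z_r)\big)d\tilde H_r
+\rho g(z_s)(H_s-\tilde H_s)-\rho\int_0^s\frac{dg(z_r)}{dr}(H_r-\tilde H_r)\,dr .
$$
Gronwall's lemma yields $\|\theta^H-\theta^{\tilde H}\|_\infty\le C\|H-\tilde H\|_\infty$. Taking $\tilde H=HQ^\top$ proves (3).

The 1-Lipschitz paths have sup-norm covering numbers satisfying $\log\mathcal N(\delta)\le C/\delta$. Hence so does each entry of our test class. For a class bounded by $C$, the entropy bound [VW96, Theorem 2.14.2] bounds the expected supremum by a constant times
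$$
N^{-1/2}\int_0^C\sqrt{1+\log\mathcal N(\delta)}\,d\delta ,
$$
and this integral is finite. ∎

It therefore suffices to study deterministic solutions of
$$
\dot X=V(X)+(\zeta(t),0),\qquad |\zeta(t)|\le M\varepsilon|G(F(t))|, \tag{4}
$$
with $M$ fixed. This class is invariant under $O(b)$.

**Lemma 2 (Motion on a plateau).** *Let $X_*=(F_*,\theta_*)$ satisfy $F_*\Pi_k=0$, $F_*^\top\Gamma F_*=I-\Pi_k$ and $\mathcal K(\theta_*)\succ0$. For small $\varepsilon$, a solution of (4) that stays in a sufficiently small fixed ball about $X_*$ during $[s,t]$ satisfies*
$$
|X(t)-X_*|+\int_s^t|G|\le C\big(|X(s)-X_*|+|F(t)\Pi_k|\big).
$$

*Proof.* We use Łojasiewicz's length argument. In the ball, $-\dot L\ge c|G|^2$.

If $v_i$ is a unit eigenvector of $\Sigma$ with eigenvalue $\nu_i$, then $|Gv_i|=|1-\nu_i||\Gamma Fv_i|$ and $|\nu_i|\le C|\Gamma Fv_i|^2$. In the ball, $k$ eigenvalues are near $1$ and the others are near $0$. With $L_k=(b-k)/4$, it follows that
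$$
|G|^2\ge c\sum_i|\nu_i|(1-\nu_i)^2\ge c|L-L_k|.
$$
Thus $-\dot L\ge c|G||L-L_k|^{1/2}$, and
$$
\int_s^t|G|\le C\big((L(s)-L_k)_+^{1/2}+(L_k-L(t))_+^{1/2}\big).
$$
As $F_*$ is critical, $L(s)-L_k\le C|X(s)-X_*|^2$. Moreover,
$$
L\ge\tfrac14|\Pi_k(\Sigma-I)\Pi_k|^2\ge L_k-C|F\Pi_k|^2.
$$
The claim follows because $|\dot X|\le C|G|$. ∎

We also need a version of Levinson's theorem [Lev48].

**Lemma 3.** *Let $A$ be a bounded operator on a Banach space with finite real spectrum. Suppose its largest eigenvalues $\lambda_1>\dots>\lambda_p$ are algebraically simple, with eigenvectors $\xi_l$. If $E(t)$ decays exponentially as $t\to-\infty$, then $\dot Y=(A+E(t))Y$ has solutions*
$$
Y_l(t)=e^{\lambda_lt}(\xi_l+o(1)),\qquad t\to-\infty.
$$
*Each is unique modulo $\operatorname{span}(Y_1,\dots,Y_{l-1})$.*

*Proof.* Let $P^+,P^0,P^-$ be the spectral projections above, at and below $\lambda_l$, and put $\tilde A=A-\lambda_l$. Solutions for which $u=e^{-\lambda_lt}Y$ is bounded on $(-\infty,-R]$ are exactly the bounded solutions of
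$$
u(t)=\alpha\xi_l+e^{\tilde A(t+R)}y+\int_{-\infty}^te^{\tilde A(t-s)}(P^0+P^-)Eu\,ds-\int_t^{-R}e^{\tilde A(t-s)}P^+Eu\,ds
$$
with $\alpha\in\mathbb R$ and $y\in\operatorname{ran}P^+$. For large $R$ the right side is a contraction, and its fixed point tends to $\alpha\xi_l$. The solutions with $\alpha=0$ form a space of dimension $l-1$, which contains $Y_1,\dots,Y_{l-1}$. ∎

## C The Greedy Path

### C.1 Proof of Proposition 1

We include in the induction that $X_k$ is fixed by $O_k$ and that $\theta_k\in\Theta_\ell$ for some $\ell$.

**The kernel.** For fixed $a$, the map from initial to current $w$ is a bounded continuous perturbation of the identity. By Brouwer's theorem it is onto, so the current law of $w$ has full support. Assumption 1 then gives $\mathcal K(\theta)\succ0$ at every state, and $K_k\succ0$.

The matrix $\Gamma$ has at least $b$ positive eigenvalues, and $S_k-\Gamma$ has rank at most $k$. Hence $K_kS_k$ has at least $b-k$ positive eigenvalues.

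**The linearization.** Since $G(F_k)=0$, the operator $A_k=DV(X_k)$ depends only on the matrix component of its argument. Its nonzero spectrum is that of $-\mathcal K(\theta_k)\nabla^2L(F_k)$, which is real. By symmetry, both factors preserve the splitting into the first $k$ and the last $b-k$ columns.

On the first block, $F_k$ minimizes $L$, so the spectrum is nonpositive. On the second, $O_k$-invariance shows that the operator is
$$
yv^\top\mapsto K_kS_k\,yv^\top,\qquad v\in\mathcal V_k.
$$
Write $\xi_{k,j}[v]$ for the eigenvector of $A_k$ with eigenvalue $\lambda_{k,j}$ and matrix component $\xi_{k,j}v^\top$. The spectral projection for $\lambda=\lambda_{k,k+1}$ is
$$
P(F,\theta)=\xi_{k,k+1}[\Pi_kF^\top\pi_{k,k+1}].
$$
For some $\beta\in(0,\lambda)$ and all $t\ge0$,
$$
\|e^{tA_k}\|\le Ce^{\lambda t},\qquad \|e^{tA_k}(1-P)\|\le Ce^{\beta t}.
$$

**Departure.** Let $\mathcal Q(U)=V(X_k+U)-A_kU=O(|U|^2)$. For $p\in\mathcal V_k$, consider
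$$
U(t)=e^{\lambda t}\xi_{k,k+1}[p]+\int_{-\infty}^te^{(t-s)A_k}\mathcal Q(U(s))\,ds .
$$
For large $R$, this is a contraction for the integral term in the norm $\sup_{t\le-R}e^{-3\lambda t/2}|\cdot|$. The integral is $O(e^{2\lambda t})$, and $\bar X(t;p)=X_k+U(t)$ is smooth in $p$.

Any solution with the asymptotics in the proposition satisfies this equation with $p=e_{k+1}$. Uniqueness also gives $\bar X(t;Qp)=Q\bar X(t;p)$ for $Q\in O_k$. In particular, $\bar X_{k+1}=\bar X(\cdot\,;e_{k+1})$ is fixed by $O_{k+1}$.

**Arrival.** For $\rho=0$ the solution is explicit (Appendix E), so assume $\rho>0$. Along $\bar X_{k+1}$ we have $\Sigma=\operatorname{diag}(\Sigma',0)$ and
$$
L=L_{k+1}+r^2/4,\qquad r=|I_{k+1}-\Sigma'|.
$$
The loss decreases strictly from $L_k$, so $r<1$. Thus $\Sigma'\succeq cI$ from any fixed time onward.

We now use homogeneity in $a$, as in margin arguments [LL20]. Let $\mu_t$ be the current particle law and $m=\int|a|^2d\mu_t$. We have $\rho F=\int\phi a^\top d\mu_t$, because both sides vanish at $X_0$ and have equal derivatives along the path. Therefore
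$$
\dot m=2\rho^2\operatorname{tr}\Sigma(I-\Sigma)\le Cr.
$$
By Cauchy–Schwarz,
$$
-\dot L\ge\int|G^\top\phi|^2d\mu_t\ge\frac{\rho^2|G^\top F|^2}{m}\ge\frac{cr^2}{m}.
$$
Consequently $\dot r\le-cr/m$ and $\dot m/m\le-C\dot r$. Hence $m$ and $F$ are bounded, and $r$ and $G$ decay exponentially. The solution exists for all time, has finite length, and converges exponentially to the required equilibrium. ∎

### C.2 The transfer determinants

Let $\rho$ be gapped and $1\le k<b$. Since $J\bar X_k=\bar X_k$, the equation $\dot Y=DV(\bar X_k(t))Y$ preserves $\mathcal E$. Lemma 3, applied to this equation and to its time-reversed adjoint, gives solutions and adjoint solutions
$$
\begin{aligned}
Y_{k,l}(t)&=e^{\lambda_{k-1,l}t}\big(\xi_{k-1,l}[e_b]+o(1)\big),&&t\to-\infty,\quad k\le l\le b,\\
Z_{k,l}(t)&=e^{-\lambda_{k,l}t}\big(\pi_{k,l}+o(1)\big),&&t\to+\infty,\quad k<l\le b.
\end{aligned}
$$
Their pairings are constant in time.

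The solution $Y_{k,k}$ is the derivative of $\bar X_k$ under rotations in the $(e_k,e_b)$ plane. It is bounded by (3), so $\langle Z_{k,l},Y_{k,k}\rangle=0$. Its matrix component is $\bar F_k(t)e_ke_b^\top$, which is nonzero because $\Sigma'\succ0$.

Define
$$
D_{k,j}=\det\big(\langle Z_{k,l},Y_{k,l'}\rangle\big)_{k<l,l'\le j}. \tag{5}
$$
The freedom in Lemma 3 changes this matrix only by unitriangular row and column operations. Thus (5) is well defined once the signs of the eigenvectors are chosen.

## D Proof of Theorem 1

Let $\ell_*=\sum_j\int_{\mathbb R}|G(\bar F_j(t))|\,dt$.

**Proposition 2.** *Let $\rho\ge0$ be regular. Consider a sequence of maximal solutions of (4), with $\varepsilon\to0$ and $X(0)=(\varepsilon\Xi,0)$. Suppose $\Xi$ stays bounded and the $r_j$ stay bounded away from zero. Then the solutions are eventually global, $\int_0^\infty|G|\to\ell_*$, and for suitable $Q\in O(b)$,*
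$$
\sup_{t\ge0}\Big|QX(t)-\sum_{j=1}^b\big(\bar X_j(t-T_j)-X_{j-1}\big)\Big|\to0 .
$$

Put $\Lambda=\log(1/\varepsilon)$. Equation (2) gives $T_j=2\tau_j\Lambda+O(1)$, where $\tau_0=0$ and $\tau_1=1/(2\lambda_{0,1})$. Subtracting consecutive equations gives
$$
\lambda_{j,j+1}(\tau_{j+1}-\tau_j)=\sum_{k<j}(\lambda_{k,j}-\lambda_{k,j+1})(\tau_{k+1}-\tau_k)>0. \tag{6}
$$

We prove the following statement by induction. Whenever we apply an orthogonal map to $X$, we also apply it to $\Xi$. This leaves the $r_j$ unchanged.

**Statement $(H_k)$.** After an orthogonal change of coordinates, there are $c>0$ and times $t_0=0$, $t_i=T_i+o(1)$ for $1\le i\le k$, such that, with
$$
\hat X(t)=\sum_{i=1}^k\big(\bar X_i(t-t_i)-X_{i-1}\big),\qquad s_k=t_k+c\Lambda,
$$

(a) $|X-\hat X|\le\varepsilon^c$ on $[0,s_k]$;

(b) $\langle\bar F_i(0)e_i,F(t_i)v\rangle=0$ for $v\in\mathcal V_i$ and $1\le i\le k$.

We may decrease $c$ or apply any element of $O_k$ without affecting this statement. Gronwall's lemma gives $(H_0)$.

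Assume $(H_k)$ with $k<b$, and write $j=k+1$ and $\lambda=\lambda_{k,j}$. Define a weight $W$ by $W(0)=\varepsilon$ and
$$
\dot W/W=\lambda_{i,j}\ \text{ on }[t_i,t_{i+1})\ \ (i<k),\qquad \dot W/W=\lambda\ \text{ on }[t_k,\infty).
$$
By (2),
$$
|q_j|r_jW(t)=(1+o(1))e^{\lambda(t-T_j)},\qquad t\ge t_k. \tag{7}
$$

### D.1 Technical Lemma

**Lemma 4 (The unlearned directions).** *Let $s\ge s_k$ be times such that $|X-X_k|\le1$ on $[s_k,s]$ and $\int_{s_k}^s|X-X_k|\to0$. Then $|F(t)\Pi_k|\le CW(t)$ on $[0,s]$, and*
$$
\frac{\Pi_kF(s)^\top\pi_{k,j}}{W(s)}=q_j\Pi_k\Xi^\top\pi_{0,j}+o(1),\qquad
|\Pi_k\Xi^\top\pi_{0,j}|=r_j+o(1). \tag{8}
$$

*Proof.* Take any sequence of unit vectors $v\in\mathcal V_k$. It suffices to prove the corresponding assertions along a further subsequence of every subsequence.

**Reflection.** Choose $Q\in O_k$ with $Qv=e_b$, and set
$$
Y=\tfrac12(QX-JQX)\in\mathcal E.
$$
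Its matrix component is $Fve_b^\top$, and $Y(0)=(\varepsilon\Xi ve_b^\top,0)$. Both $Q$ and $JQ$ fix $\hat X$. Subtracting the two equations therefore gives
$$
\dot Y=DV(\hat X)Y+h,\qquad |h|\le C|X-\hat X||Y|+M\varepsilon|G| .
$$
Let $B=\max\{1,\sup_{[0,s]}|Y|/W\}$ and $u=Y/(BW)$, so that $|u|\le1$.

The hypotheses imply $\int_0^s|X-\hat X|\to0$. Moreover, $\varepsilon/W(t)\le e^{-ct}$, while $G$ is bounded and tends to zero at each fixed time. Hence
$$
\int_0^s\frac{|h|}{BW}\,dt\to0. \tag{9}
$$

**Plateaus.** Fix a large $R$. For $0\le i\le k$, let $[t^-,t^+]=[t_i+R,t_{i+1}-R]$, except that $t^-=0$ if $i=0$ and $t^+=s$ if $i=k$. On this interval, $\int|\hat X-X_i|\le Ce^{-cR}$.

Let $P^+,P^0,P^-$ be the spectral projections of $A_i|_{\mathcal E}$ above, at and below $\lambda_{i,j}$. Put $\omega=e^{-cR}+o(1)$. Variation of constants and (9) give
$$
\begin{aligned}
P^0u(t)&=P^0u(t^-)+O(\omega),\\
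|P^-u(t)|&\le C|u(t^-)|+C\omega,\\
|P^+u(t)|&\le Ce^{-c(t^+-t)}|u(t^+)|+C\omega .
\end{aligned} \tag{10}
$$
On the last plateau, $P^+=0$.

**Transitions.** For $1\le i\le k$, let $\tilde Y(t)=Y(t_i+t)/(BW(t_i))$. We claim that a subsequence converges locally uniformly to a solution
$$
Y_*=\sum_{l=i}^j\alpha_lY_{i,l}.
$$

Let $P'=P^++P^0$ for plateau $i-1$. For a large fixed $R_0$, the vectors $P'Y_{i,l}(-R_0)$, $i\le l\le j$, form a basis of its range. We can thus choose bounded coefficients such that $\Delta=\tilde Y-\sum_l\alpha_lY_{i,l}$ satisfies $P'\Delta(-R_0)=0$.

Put $\tau=(t_i-t_{i-1})/2$ and $\lambda'=\lambda_{i-1,j}$. Then $|\Delta(-\tau)|\le Ce^{-\lambda'\tau}$. Also $\hat X(t_i+t)-\bar X_i(t)=O(\varepsilon^c)$ from $-\tau$ to any fixed time.

Choose $\beta'<\lambda'$ above the rest of the spectrum below $\lambda'$. Integrate $P'\Delta$ backward from $-R_0$ and $(1-P')\Delta$ forward from $-\tau$. By (9), the quantity $n_\Delta=\sup_{[-\tau,-R_0]}e^{-\beta't}|\Delta(t)|$ satisfies
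$$
n_\Delta\le Ce^{-(\lambda'-\beta')\tau}+o(1)+Ce^{-cR_0}n_\Delta ,
$$
where the last constant does not depend on $R_0$. Hence $n_\Delta\to0$. Extracting convergent coefficients and applying Gronwall's lemma proves the claim.

**Matching.** For $t\ge0$ we have $|Y_*(t)|\le e^{\lambda_{i,j}t}$. Thus $\langle Z_{i,l},Y_*\rangle=0$ for $i<l<j$, and
$$
c_i:=\langle Z_{i,j},Y_*\rangle=\lim_{t\to\infty}e^{-\lambda_{i,j}t}\pi_{i,j}Y_*(t).
$$
The corresponding incoming amplitude at $-\infty$ is $\alpha_j$. Put $c_0=\lim\pi_{0,j}^\top\Xi v/B$. The first line of (10), with $\varepsilon\to0$ and then $R\to\infty$, gives $\alpha_j=c_{i-1}$.

Since $Y_{i,i}$ pairs to zero with every $Z_{i,l}$, Cramer's rule yields
$$
c_i=\frac{D_{i,j}}{D_{i,j-1}}\,c_{i-1}. \tag{11}
$$
If $c_{i-1}=0$, then $c_i=0$, and $D_{i,j}\ne0$ forces $\alpha_{i+1}=\dots=\alpha_j=0$. Condition (b) then gives $\alpha_i|\bar F_i(0)e_i|^2=0$, so $Y_*=0$.

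**Conclusion.** Suppose $B\to\infty$. Then $u(0)\to0$ and $c_0=0$, so every transition limit vanishes. By (10), $\limsup\sup_{[0,s]}|u|\le Ce^{-cR}$ for every $R$. This contradicts $\sup|u|=1$. Thus $B$ is bounded, which proves the first assertion.

Multiplying (11) over $i$ and applying (10) on the last plateau gives the first formula in (8).

Finally, the third line of (10) at $t=0$ gives $\pi_{0,l}^\top\Xi v\to0$ for $l\le k$. The $k$ vectors $\Xi^\top\pi_{0,l}$ are uniformly independent, so their span converges to $\mathcal V_k^\perp$. This proves the second formula. ∎

### D.2 Proof of Proposition 2

**Waiting.** By (6) and (7), we can decrease $c$ and choose $\delta=\varepsilon^{c'}$, with $c'>0$, such that
$$
\varepsilon\le W(s_k)\le\delta^2,\qquad |X(s_k)-X_k|\le\delta^2.
$$
Define $s'<s''$ by $W(s')=\delta^2$ and $W(s'')=\delta$. Let $s$ be the earlier of $s''$ and the first time after $s_k$ at which $|X-X_k|=\delta^{1/2}$.

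Since $s''=O(\Lambda)$, Lemma 4 applies. Together with Lemma 2, it gives
$$
|X(t)-X_k|\le C(\delta^2+W(t)),\qquad s_k\le t\le s. \tag{12}
$$
Hence $s=s''$ for small $\varepsilon$.

**Alignment.** On $[s',s'']$, the difference $U=X-X_k$ satisfies $\dot U=A_kU+O(W^2)$. Take $P$ and $\beta$ from Appendix C.1 and put $\nu=1-\beta/\lambda\in(0,1)$. Then
$$
|(1-P)U(s'')|\le C\delta^2e^{\beta(s''-s')}+C\delta^2\le C\delta^{1+\nu}.
$$
By (8), $PU(s'')=\xi_{k,j}[p]$, where $|p|=(|q_j|r_j+o(1))\delta$. Apply an element of $O_k$ so that $p=|p|e_j$, and set
$$
t_j=s''-\lambda^{-1}\log|p|.
$$
Equation (7) gives $t_j=T_j+o(1)$.

**Following the next transition.** The difference $\Delta(t)=X(t)-\bar X_j(t-t_j)$ satisfies $|\Delta(s'')|\le C\delta^{1+\nu}$. For $s''\le t\le t_j$, as long as $|\Delta|\le\delta^{\nu/2}$,
$$
|\dot\Delta-A_k\Delta|\le C\big(e^{\lambda(t-t_j)}+\delta^{\nu/2}\big)|\Delta|+C\varepsilon .
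$$
The coefficient in parentheses has bounded integral over this interval. Therefore
$$
|\Delta(t)|\le C\delta^{1+\nu}e^{\lambda(t-s'')}\le C\delta^\nu ,
$$
and the estimate continues until $t_j$. Ordinary Gronwall then keeps $|\Delta|\le\delta^{\nu/2}$ until $t_j+c\Lambda$ for small $c$.

Before $s''$, the new summand $\bar X_j(t-t_j)-X_k$ is $O(\delta)$. After $s_k$, the old sum is within a positive power of $\varepsilon$ of $X_k$. Together with (12), this proves (a) of $(H_j)$.

To obtain (b), observe that
$$
\Pi_kF(t_j)^\top\bar F_j(0)e_j=|\bar F_j(0)e_j|^2e_j+O(\varepsilon^c).
$$
An element of $O_k$ within $O(\varepsilon^c)$ of the identity makes this vector parallel to $e_j$. By (3), applied to the greedy path, (a) survives with a smaller exponent. This completes the induction.

**Late times.** At time $s_b$, the state is within a positive power of $\varepsilon$ of $X_b$. Since $\Pi_b=0$, Lemma 2 keeps it that close forever, up to a constant factor, and gives $\int_{s_b}^\infty|G|\to0$.

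On $[0,s_b]$ the error in (a) has integral $o(1)$, so $\int_0^{s_b}|G|\to\ell_*$. Replacing $t_j$ by $T_j$ costs $o(1)$ uniformly in time. ∎

### D.3 Return to the finite network

By the central limit theorem, $\Xi=\sqrt NF(0)$ converges in law to a matrix with independent centered Gaussian columns. Their common covariance is
$$
\rho^{-2}\,\mathbb E\langle a,e_1\rangle^2\;\mathbb E[\phi\phi^\top]\succ0.
$$
The limiting $b\times b$ matrix with rows $\pi_{0,j}^\top\Xi$ is thus an invertible lower triangular matrix times a standard Gaussian matrix. Gram–Schmidt gives the stated independent $\chi$ limits, and (6) gives the assertion about $T_j$.

Put $\ell=\ell_*+1$. Follow the finite network until $\int|G|=\ell$, and continue with (1) if this ever happens. The resulting trajectory solves (4) with $M=\sqrt N d_\ell$.

By Lemma 1 and the Gaussian limit, outside an event of arbitrarily small probability, $M$, $|\Xi|$ and all $1/r_j$ are bounded by a fixed constant for large $N$. Proposition 2 applies to every sequence of such realizations, so its conclusions hold uniformly over them.

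In particular, the total length is less than $\ell$ for large $N$. The trajectory is therefore that of the finite network for all time. The eigenvalue statement follows from (6) and $\Sigma(F_k)=I-\Pi_k$. ∎

## E Proofs of Theorems 2 and 3

**The frozen kernel.** At $\rho=0$ we have $\theta=0$ and $\dot F=K_0G$. The matrix $U=K_0^{-1/2}F$ solves the equation of Theorem 3 with $\tilde\Gamma=K_0^{1/2}\Gamma K_0^{1/2}$. Every symmetric $\tilde\Gamma$ can be represented in this way. The greedy path is
$$
\bar U_k(t)=\sum_{i<k}\gamma_i^{-1/2}u_ie_i^\top+\frac{e^{\gamma_kt}}{\sqrt{1+\gamma_ke^{2\gamma_kt}}}\,u_ke_k^\top .
$$
Thus $\lambda_{k,j}=\gamma_j$, and we choose $\xi_{k,j}=K_0^{1/2}u_j$.

For $l>k$, we can take $Y_{k,l}=e^{\gamma_lt}(\xi_{k,l}e_b^\top,0)$. Letting $t\to\infty$ shows that $\langle Z_{k,l},Y_{k,l'}\rangle$ equals $1$ for $l'=l$ and $0$ for $l'>l$. Hence all $D_{k,j}$ and $q_j$ equal $1$, and $\rho=0$ is regular.

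**Proof of Theorem 3.** Apply Proposition 2 with $\rho=0$ and $\zeta=0$. Equation (2) becomes $e^{-\gamma_jT_j}=\varepsilon r_j$. Since $q_j=1$, formula (8) shows inductively that the axis chosen at step $j$ converges to $v_j$ in the original coordinates. Therefore, uniformly in $t\ge0$,
$$
U(t)=\sum_j\frac{e^{\gamma_jt}}{\sqrt{(\varepsilon r_j)^{-2}+\gamma_je^{2\gamma_jt}}}\,u_jv_j^\top+o(1).
$$
The aligned solution $U^*$ is given by the same sum with $(\varepsilon r_j)^{-2}-\gamma_j$ in place of $(\varepsilon r_j)^{-2}$. This changes each summand by a time shift of $o(1)$. ∎

**Proof of Theorem 2.** Let $\rho_*\ge0$ be gapped. We show by induction that the greedy path extends holomorphically to a complex neighborhood of $\rho_*$, with uniformly exponential convergence at both ends of each transition.

Suppose $X_{k-1}$ is holomorphic. Then so are $K_{k-1}S_{k-1}$, its simple eigenvalues and their normalized eigenvectors. The contraction in Appendix C.1, with its weight fixed at $\rho_*$, is uniform in a small neighborhood. Hence $\bar X_k(t)$ is holomorphic for $t\le-R$. Holomorphic dependence for differential equations extends this up to any prescribed finite time, after shrinking the neighborhood.

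It remains to control $t\to\infty$. On states fixed by $O_k$, put $E=I_k-\Sigma'$. Then $G=\Gamma F\operatorname{diag}(E,0)$, so
$$
\dot E=-\mathcal M(X)E,\qquad |\dot X|\le C|E|,
$$
for a holomorphic family of linear operators $\mathcal M(X)$ on symmetric matrices. At $X_k(\rho_*)$,
$$
\langle E,\mathcal ME\rangle=2\big\langle\Gamma F_k\operatorname{diag}(E,0),\ \mathcal K(\theta_k)\big(\Gamma F_k\operatorname{diag}(E,0)\big)\big\rangle\ge c|E|^2,
$$
because the first $k$ columns of $\Gamma F_k$ are independent.

The Hermitian part of $\mathcal M$ stays positive in a complex neighborhood. Every solution starting sufficiently close to $X_k(\rho_*)$ therefore stays close and converges exponentially, uniformly in $\rho$. Its limit is holomorphic, which completes the induction.

It follows that the gapped set is open in $[0,\infty)$. It contains $0$, so $\bar\rho>0$.

The contractions in Lemma 3 are likewise locally uniform and holomorphic in $\rho$. With eigenvector signs chosen continuously, each $D_{k,j}$ is therefore analytic on $[0,\bar\rho)$. Since $D_{k,j}(0)=1$, it has only finitely many zeros in each compact subset of this interval. ∎
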